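# On Regret and Option Books: How Much Can Joint Hedging Save?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** DeMarzo, Kremer and Mansour bound the price of a call when the stock's squared returns sum to at most $q^2$. We ask how far their bounds can be improved by hedging options jointly. The setting is theirs, with zero interest, $q<1$, arbitrarily many trading dates and no separate limit on jumps.

For a book of written out-of-the-money options on one stock, joint hedging divides the premium by at most $\Lambda(q)=\frac12[(1+q)^{1/q}+(1-q)^{-1/q}]$. This constant is sharp for every $q$ and tends to $e$ as $q\to0$. In terms of the variance budget the saving is at most a factor 2 when $q<1/\sqrt2$, and no smaller constant works for all such $q$. For any number of stocks with separate budgets $q_i<1/7$, and any convex Lipschitz payoff, single-stock hedges are optimal up to a factor 7 in volatility. Finally, when the risk-neutral log price has a log-concave density, one portfolio of options determines the least budget $q^2$ consistent with the smile, up to $O(q^4)$.

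## 1. Introduction

DeMarzo, Kremer and Mansour (2005), henceforth DKM, show that trading strategies with low regret give arbitrage bounds for call options. They propose a closed form for the best bound under a budget on quadratic variation, and they observe that its implied volatilities form a smile.

Their formula cannot be improved at any single strike. But the adversary behaves differently at different strikes, and a dealer who has written many options faces only one price path. The dealer may therefore be able to cover the whole book for less than the sum of the bounds. The saving could conceivably grow without limit as strikes and stocks are added. We prove lower bounds that limit it.

For one stock we find the exact supremum of the ratio between the sum of the DKM bounds and the cost of the best joint hedge (Proposition 2). It equals 2.77 when $q=0.2$. For $q<1/\sqrt2$, an adversary with twice the variance budget attains the DKM bounds at all strikes simultaneously (Proposition 3).

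For many stocks, the adversary must produce an arbitrary pattern of dependence while keeping every stock a martingale within its own budget. We give one construction that does this for all convex Lipschitz payoffs when each $q_i<1/7$. It shows that dynamic hedging across stocks improves on a portfolio of DKM hedges by at most a factor 7 in volatility, however many stocks there are (Proposition 4).

We then ask which smiles are free of arbitrage. When the log price has a log-concave density, essentially the only restriction is a bound on the price of the payoff $1/S$. Apart from a boundary case handled by approximation, every such law with $E[1/S]<\infty$ is generated by a binary tree on which compounded realized variance is deterministic (Proposition 5).

### 1.1. Illustration

**EXAMPLE 1 (The bounds cannot all be prices).** Let the stock start at 1 and have returns $r_j$. A fund that is always short its own value in the stock ends with $M=\prod(1-r_j)$. Since
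$$SM=\prod(1-r_j^2)\ge1-q^2,$$
the payoff $1/S$ can be covered for $1/(1-q^2)$. Now consider a book with $2K^{-3}dK$ out-of-the-money options at each strike $K$. It pays $S-2+1/S$. For $q=0.2$ it can be covered for 0.042, while its DKM bounds add up to 0.085.

**EXAMPLE 2 (Two jumps attain all the bounds).** The stock first moves by $\pm q$ on a fair coin. After a rise, it creeps upward until a crash of size $q$ ends trading. After a fall, it creeps downward until a rally of size $q$ ends trading. Creeping uses no quadratic variation in the limit, so the total used is $2q^2$. We will see that every call in this market is worth exactly its DKM bound for the budget $q^2$.

### 1.2. Literature Review

The framework is that of DKM (2005, 2006, 2016). Gofer and Mansour (2011) use it to bound exotic options. For one stock with continuous paths, the Black–Scholes model is the worst case for all convex payoffs at once (Mykland (2000)). Abernethy, Frongillo and Wibisono (2012) obtain the same conclusion in an adversarial game with vanishing jumps. In those settings, joint hedging of written options on one stock saves nothing.

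The closest work is by Stolyarov, Vasyunin, Zatitskiy and Zlotnikov (2021), who study additive martingales with bounded square function. They find the sharp bound for payoffs whose second derivative is monotone, or rises and then falls. They also give a necessary condition on the terminal law. Our Lemma 2(ii) and Proposition 1 are multiplicative counterparts of their bounds, and the tangent-line construction behind Proposition 1 comes from that literature. We use both results only as tools. The two-sided books that are extremal in Proposition 2 lie outside their class, and Proposition 5 supplies a sufficient condition on the terminal law.

Hobson and Klimmek (2012) use models with one jump to bound the price of a variance swap given the smile. Our constraint is on variance along every path. The tree in Proposition 5 splits intervals as in Dubins (1968), with a different choice of split point.

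Hedges of multi-asset claims by single-asset options are studied by Hobson, Laurence and Wang (2005) and by Eckstein, Guo, Lim and Obłój (2021). There the marginal laws are given and realized variance is unconstrained. Our adversary for many stocks was suggested by the reverse martingale of sample averages, whose maximal function is as large as the $L\log L$ inequality permits (Burkholder (1962)). To our knowledge Propositions 2 to 5 are new.

## 2. Model

Interest is zero, $S_0=1$ and $S_j=S_{j-1}(1+r_j)$. For $0<q<1$, the admissible paths over $n$ periods are
$$\Psi_n(q)=\Big\{r\in\mathbb R^n:\sum_j r_j^2\le q^2\Big\}.$$
A strategy starts with cash $c$ and holds $\Delta_j$ shares in period $j$, where $\Delta_j$ depends on earlier returns. It ends with $G_n=c+\sum_j\Delta_j(S_j-S_{j-1})$. A *payoff* is a continuous function on $(0,\infty)$ that is bounded below by an affine function.

**DEFINITION 1.** The optimal bound $V_q(f)$ is the supremum over $n$ of the infimum of the amounts $c$ from which some strategy achieves $G_n\ge f(S_n)$ on $\Psi_n(q)$.

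**DEFINITION 2.** A *book* is a convex payoff $f\ge0$ with $f(1)=0$. Equivalently, it is a mixture, with nonnegative weights, of puts with strikes $K\le1$ and calls with strikes $K\ge1$.

Every convex payoff is a book plus a fixed position in stock and cash.

If prices form a martingale on a finite tree of admissible paths, then $EG_n=c$, and so $V_q(f)\ge Ef(S_n)$. Call a positive random variable $X$ of mean one *$q$-attainable* if its law is a weak limit of such terminal laws. By Fatou's lemma,
$$V_q(f)\ge Ef(X)\quad\text{for every $q$-attainable }X.\tag{1}$$

Let $\xi$ be exponential with mean one, and let $\sigma$ be an independent fair sign. Define
$$X_+=(1-q)e^{q\xi},\qquad X_-=(1+q)e^{-q\xi},\qquad Z_q=(1-q^2)e^{\sigma q\xi}.$$
All three have mean one.

**LEMMA 1.** $X_+$ and $X_-$ are $q$-attainable.

**PROOF.** Take $k^3$ periods, $h=k^{-2}$ and $\rho=q/\sqrt{1+1/k}$. In each period the return is $\rho h$ with probability $1/(1+h)$. Otherwise it is $-\rho$, and the price then stays fixed. This is a martingale with $\sum r_j^2\le\rho^2(1+k^3h^2)=q^2$. As $k\to\infty$, the number of rises multiplied by $h$ converges in law to $\xi$. This gives $X_+$. Reversing the signs gives $X_-$. ♦

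## 3. Regret Based Bounds

### 3.1. Momentum Portfolios

A portfolio with constant leverage $\eta$ has value $\prod(1+\eta r_j)$. These products are the weights in DKM's momentum strategy and in the algorithm of Cesa-Bianchi, Mansour and Stoltz (2007). They hedge power payoffs.

**LEMMA 2.** (i) $V_q(1/s)=1/(1-q^2)$. (ii) For $1<p<1/q$,
$$V_q(s^p)\le h_+(p,q):=\frac{(1-q)^p}{1-pq},\qquad V_q(s^{-p})\le h_-(p,q):=\frac{(1+q)^{-p}}{1-pq}.$$

Proofs that do not follow their statements are in the Appendix.

### 3.2. One Strike at a Time

Integrating the tails of $Z_q$ gives
$$E(Z_q-K)^+=\frac{qK}{2(1-q)}\Big(\frac{1-q^2}{K}\Big)^{1/q}\quad\text{for }K\ge1-q^2,$$
$$E(K-Z_q)^+=\frac{qK}{2(1+q)}\Big(\frac{K}{1-q^2}\Big)^{1/q}\quad\text{for }K\le1-q^2.\tag{2}$$
After scaling and put-call parity, this is formula (8) of DKM (2005). They check numerically that it is an upper bound. Since we rely on this, we include a proof.

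**PROPOSITION 1.** If $f$ is a single call or put, then $V_q(f)=Ef(Z_q)$.

The sum of the DKM bounds over a book is therefore
$$B_q(f):=Ef(Z_q).$$

**COROLLARY 1.** $V_q(f)\le B_q(f)$ for every book $f$.

## 4. Optimal Bounds for Books

### 4.1. The Saving in Premium

**PROPOSITION 2.** For every $0<q<1$ and every book $f$,
$$V_q(f)\ge\frac{B_q(f)}{\Lambda(q)},\qquad \Lambda(q)=\frac{(1+q)^{1/q}+(1-q)^{-1/q}}{2}.$$
For no $q$ can $\Lambda(q)$ be replaced by a smaller number.

The limit $e$ is the product of two savings. Against a single option, the adversary finishes with a symmetric jump near the strike. Against many strikes on one side, he cannot do this for all of them, which saves a factor $e/2$. He must also choose between the far calls and the far puts. Reaching either requires him to keep almost his whole budget, and while he keeps it, a regret minimizer can follow his direction almost for free. This saves a further factor 2.

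### 4.2. The Saving in Variance

**PROPOSITION 3.** If $q<1/\sqrt2$, then every book satisfies
$$V_q(f)\le B_q(f)\le V_{\sqrt2\,q}(f).$$
Conversely, if $B_q(f)\le V_{q'}(f)$ for all books, then $q'^2\ge2q^2-q^4$.

**PROOF.** Begin with a fair return $\sigma q$, and continue with the market of Lemma 1 for $X_\sigma$. The limiting terminal price is $(1+\sigma q)X_\sigma=Z_q$. Hence $Z_q$ is $\sqrt2q$-attainable, and (1) applies.

For the converse, take $f(s)=s-2+1/s$. Then $B_q(f)=(1-q^2)^{-2}-1$, while Lemma 2 gives $V_{q'}(f)=(1-q'^2)^{-1}-1$. ♦

### 4.3. Many Stocks

Now take $I$ stocks, each starting at 1. As in DKM's guarantee for the momentum strategy, quadratic variation is measured stock by stock: $\sum_j r_{i,j}^2\le q_i^2$. Nothing is assumed about how the stocks move together.

Define $V_{\mathbf q}(f)$ as in Definition 1, allowing each position to depend on the history of all the stocks. The cheapest cover assembled from cash, shares and single-stock DKM hedges costs
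$$B_{\mathbf q}(f)=\inf\Big\{\sum_i Ef_i(Z_{q_i}):\ f_i\text{ convex and Lipschitz},\ \sum_i f_i(s_i)\ge f(s)\text{ for all }s\Big\}.$$

**PROPOSITION 4.** Let $I$ be arbitrary and let $0<q_i<1/7$ for all $i$. Every convex Lipschitz $f$ on $(0,\infty)^I$ satisfies
$$V_{\mathbf q}(f)\le B_{\mathbf q}(f)\le V_{7\mathbf q}(f).$$

This covers basket, spread and best-of options and all sums of them. It also covers regret against any bounded family $\mathcal A$ of buy-and-hold portfolios, for which $f(s)=\sup_{a\in\mathcal A}a\cdot s$.

The adversary draws $N$ independent scenarios from a joint law that makes $f$ expensive. In each period he eliminates one surviving scenario, chosen uniformly at random, until a single *winner* remains. Each stock gives each scenario a score. At a time of its own, the stock starts to bet that one scenario with an extreme score will survive. The eliminations ignore the scores, so any number of stocks can share them. The next lemma describes what one stock achieves.

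**LEMMA 3.** Let $0<q\le1/7$, and give the $N$ scenarios independent uniform scores in $(0,1)$. There is a price process, determined by the scores and the eliminations so far, with the following properties.

(i) Given the scores, it is a positive martingale starting at 1, with $\sum r_j^2\le49q^2$.

(ii) Let $S$ be its final value, $U$ the winner's score and $\zeta$ the quantile function of $Z_q$. Then for every $u\in(0,1)$,
$$\liminf_{N\to\infty}E\big[S-\zeta(U);\,U>u\big]\ge0.$$

### 4.4. Smiles, and a Comparison to Black and Scholes

A positive continuous martingale whose log price has a deterministic total quadratic variation ends with a lognormal law. With jumps, even exact knowledge of realized variance leaves the shape of the law largely free.

**PROPOSITION 5.** Let $X>0$ satisfy $EX=1$ and $A:=E[1/X]<\infty$. Suppose that $\ln X$ has a log-concave density which does not coincide with a positive exponential function on any half-line. Then there is a martingale on an infinite binary tree with $S_0=1$, $|r_j|<1$ and, almost surely,
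$$S_j\to X\qquad\text{and}\qquad\prod_{j\ge1}(1-r_j^2)=\frac1A.$$

A smile is described by its risk-neutral variable $X$. Call it *consistent* with $q$ if $Ef(X)\le V_q(f)$ for every payoff $f$. This test includes all finite portfolios of long and short options. If it fails, then selling $f$ and hedging it is an arbitrage.

**COROLLARY 2.** Let $EX=1$, let $\ln X$ have any log-concave density, and put $A=E[1/X]$.

(i) The smile is consistent with $q$ if $A\le e^{q^2}$. It is inconsistent if $A>1/(1-q^2)$.

(ii) Suppose the admissible paths are enlarged to all those with $|r_j|<1$ and $\prod(1-r_j^2)\ge1-q^2$. Then the smile is consistent if and only if $A\le1/(1-q^2)$.

For $q=0.2$ the two thresholds in (i) are 1.0408 and 1.0417. The enlargement in (ii) leaves the DKM formula unchanged, because the hedge in Proposition 1 uses only the product constraint. In that model, the book of Example 1 detects every inconsistent log-concave smile. The DKM smile is one of these, with $A=(1-q^2)^{-2}$.

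Some assumption on shape is needed. A smile with a tiny weight on a sufficiently heavy right tail violates (2) while $A$ is arbitrarily close to 1.

## 5. Conclusion

Joint hedging improves the DKM bounds on written options only by bounded factors. For one stock, the worst ratio of premiums is exactly $\Lambda(q)$, and the best uniform factor in volatility is $\sqrt2$. For many stocks with $q_i<1/7$, the best factor in volatility lies between $\sqrt2$ and 7. (The lower value applies because the book in Proposition 3 is an increasing limit of Lipschitz books.) We have not determined this factor, closed the gap of order $q^4$ in Corollary 2(i), or treated an additional bound on single returns.

## 6. Appendix

**PROOF OF LEMMA 2.**

(i) Example 1 gives the upper bound, and one fair return of $\pm q$ attains it.

(ii) Let $\eta=\pm p$. Put $F(r)=\eta\ln(1+r)-\ln(1+\eta r)$ and $D(r)=-\ln(1-r^2)$. Both vanish at 0, and
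$$\frac{F'(r)}{D'(r)}=\frac{\eta(\eta-1)(1-r)}{2(1+\eta r)}.$$
On $[-q,q]$ this ratio is positive. It decreases if $\eta=p$ and increases if $\eta=-p$. The ratio $F(r)/D(r)$ is its average between 0 and $r$ with weight $|D'|$. Hence $F/D$ is largest at $r_0=-q$ in the first case and at $r_0=q$ in the second.

Since $\sum D(r_j)\le D(q)$, we get $\sum F(r_j)\le F(r_0)$. That is,
$$S_n^\eta\le e^{F(r_0)}\prod(1+\eta r_j),\qquad e^{F(r_0)}=h_\pm(p,q).\quad ♦$$

**PROOF OF PROPOSITION 1 AND COROLLARY 1.**

*Upper bound.* Fix $K$, and let $M$ be the running product of $1-r_j$. Put
$$x=S/K,\qquad w=(1-q^2)x,\qquad y=KM/(1-q^2).$$
Both $w$ and $y$ are values of self-financing portfolios, and $wy=1-z^2$ for some $z\in[0,q]$. For $a=\pm q$ and $t>0$, consider the portfolio
$$L_a(t)=\frac{t^{1/a}}{4q(1-a)}\Big[(1+a)\frac wt+(1-a)ty-2(1-q^2)\Big].$$
The AM-GM inequality gives $L_a(t)\ge0$. Also $L_q(1)-L_{-q}(1)=x-1$. Thus $L_q(1)\ge(x-1)^+$ and $L_{-q}(1)\ge(1-x)^+$ at all dates. Next,
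$$tL_a'(t)=\frac{(1+a)t^{1/a}}{4qa}\Big(\frac wt+ty-2\Big).\tag{3}$$
The last factor is negative between $t^-=w/(1+z)$ and $t^+=w/(1-z)$, and positive outside.

Mark values after a return $r$ with a tilde. Then $\tilde w=w(1+r)$, and $\tilde z\ge|r|$ because $1-\tilde z^2=(1-z^2)(1-r^2)$. Hence
$$\tilde t^-\le w\le t^+\qquad\text{and}\qquad\tilde t^+\ge w\ge t^-.\tag{4}$$

Suppose $K\ge1-q^2$. Hold $L_q(t)$ with $t=\min\{t^+,1\}$, and stop changing $t$ once it equals 1. By (4), the old $t$ lies in $[\tilde t^-,1]$. By (3), the new $t$ minimizes $\tilde L_q$ on that interval. So rebalancing never requires cash.

If we end with $t=1$, the call is covered. Otherwise $w=t(1-z)$ and $y=(1+z)/t$, so for this $t$ the quantity $L_q(t)-(x-1)$ is affine in $z$. At $z=q$ it is nonnegative because $x=t/(1+q)<1$. At $z=0$ it is nonnegative because (2) gives $L_q(t)=E(xZ_q-1)^+\ge x-1$. So $K$ units cover the call. Initially $z=0$, and their cost is $E(Z_q-K)^+$.

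If $K<1-q^2$, hold $L_{-q}(t)$ with $t=\max\{t^-,1\}$, again stopping at 1. The old $t$ lies in $[1,\tilde t^+]$, and the new $t$ minimizes $\tilde L_{-q}$ there. If we end with $t>1$, then $w=t(1+z)$ and $y=(1-z)/t$. At $z=q$ we have $x=t/(1-q)>1$, and at $z=0$ we have $L_{-q}(t)=E(1-xZ_q)^+\ge1-x$. So $K$ units cover the put, at cost $E(K-Z_q)^+$. Parity gives the remaining options.

*Lower bound.* For $K\ge1-q^2$, run the market for $X_+$. If the price reaches $K/(1-q^2)$ before crashing, finish with a fair jump up or down of the same size as the crash. In the limit this happens with probability $((1-q^2)/K)^{1/q}$, and the call then pays $qK/(1-q)$ half the time. This matches (2). For puts with $K<1-q^2$, use $X_-$ in the same way.

*Books.* Integrate the hedges over strikes. Each hedge keeps its wealth nonnegative. So while any budget remains, its position is bounded by a multiple of its wealth that does not depend on $K$. By induction on the date, the integrals converge whenever $B_q(f)<\infty$. ♦

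**PROOF OF PROPOSITION 2.**

*The inequality.* Directly from the definitions,
$$P(Z_q>s)=\tfrac12(1+q)^{1/q}P(X_+>s)\quad\text{for }s\ge1,$$
$$P(Z_q<s)\le\tfrac12\Big(\frac s{1-q^2}\Big)^{1/q}=\tfrac12(1-q)^{-1/q}P(X_-<s)\quad\text{for }s\le1.$$
For $s>1-q^2$, the second line uses $1-1/(2t)\le t/2$. A book is nonnegative, vanishes at 1 and is monotone on each side of 1. Therefore
$$B_q(f)\le\tfrac12(1+q)^{1/q}Ef(X_+)+\tfrac12(1-q)^{-1/q}Ef(X_-).$$
By Lemma 1 and (1), this is at most $\Lambda(q)V_q(f)$.

*Sharpness.* For $1<p<1/q$, consider the book
$$f_p(s)=\frac{(s^p-1)^+}{h_+(p,q)}+\frac{(s^{-p}-1)^+}{h_-(p,q)}.$$
As $p\uparrow1/q$, both denominators tend to infinity. Since $EZ_q^{\pm p}=(1-q^2)^{\pm p}/(1-p^2q^2)$,
$$B_q(f_p)=\frac{(1+q)^p+(1-q)^{-p}}{1+pq}+o(1)\to\Lambda(q).$$
It remains to show that $\limsup V_q(f_p)\le1$.

Fix $R>0$ and $0<\delta<q/2$. We use the projected gradient rule of Zinkevich (2003). Let $\theta_1=0$, and let $\theta_{j+1}$ be the point of $[-1,1]$ nearest to $\theta_j+r_j/\delta$. For $u=\pm1$,
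$$(\theta_{j+1}-u)^2\le(\theta_j-u)^2+2(\theta_j-u)r_j/\delta+r_j^2/\delta^2.$$
Summing shows that $\sum\theta_jr_j\ge|\sum r_j|-\delta$ as long as $\sum r_j^2\le\delta^2$.

The portfolio $W=\prod(1+p\theta_jr_j)$ is always positive. Use $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$. As long as $\sum r_j^2\le\delta^2$,
$$\ln W\ge p|\ln S|-p\delta-p\delta^2-p^2\delta^2\ge p|\ln S|-2\delta/q.\tag{5}$$

Invest $c=(1+e^{-2R})e^{2\delta/q}$ in $W$, and keep a cash reserve. Let $\tau$ be the first date at which $\sum r_j^2>\delta^2$ or $|\ln S|\ge R$. There are three cases.

1. At $\tau$ we still have $\sum r_j^2\le\delta^2$. Then (5) gives $cW_\tau\ge S_\tau^p+S_\tau^{-p}$. By Lemma 2, this pays for a hedge of $f_p$ from then on.

2. At $\tau$ we have $\sum r_j^2>\delta^2$. Put $q'=\sqrt{q^2-\delta^2}$. The remaining hedge costs at most
$$S_\tau^p\frac{h_+(p,q')}{h_+(p,q)}+S_\tau^{-p}\frac{h_-(p,q')}{h_-(p,q)}.$$
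This tends to zero uniformly as $p\uparrow1/q$, since $(1-q)e^{-R}\le S_\tau\le2e^R$.

3. The date $\tau$ never arrives. Then $|\ln S_n|<R$, and $f_p(S_n)$ tends to zero uniformly.

A reserve that is $o(1)$, independently of $n$, covers the last two cases. Thus $\limsup V_q(f_p)\le c$. Now let $R\to\infty$ and $\delta\to0$. ♦

**PROOF OF LEMMA 3.**

*Step 1: the market.* A scenario with score $u$ has *level* $2\min\{u,1-u\}$. Its *sign* is $+1$ if $u>1/2$ and $-1$ otherwise. Levels are uniform on $(0,1)$, and signs are fair and independent of the levels. At level $v$ and sign $\sigma$ we have $\zeta=(1-q^2)v^{-\sigma q}$. Put
$$\rho=5q,\qquad n(v)=1+\lfloor v^{-1/3}\rfloor.$$

The price stays at 1 until the first time that the lowest level $v$ among the survivors satisfies $n(v)\ge k$, where $k$ is the number of survivors. This happens at the latest when $k=2$. The stock then *selects* the survivor with that level.

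Write $v_*$ and $\sigma_*$ for the level and sign of the selected scenario, and $n_*$ for the number of survivors at selection. Then $n_*=\min\{N,n(v_*)\}$, since otherwise selection would have occurred earlier.

From then on, when the number of survivors falls from $k$ to $k-1$:

- if the selected scenario survives, the return is $\sigma_*\rho/(k-1)$;
- if it is eliminated, the return is $-\sigma_*\rho$ and the price stays fixed afterwards.

The second event has probability $1/k$, so the price is a martingale. Also $\sum r_j^2\le\rho^2\sum_{l\ge1}l^{-2}<49q^2$. This proves (i). If the selected scenario wins, the final price is $g_{\sigma_*}(n_*)$, where
$$g_\pm(n)=\prod_{l=1}^{n-1}(1\pm\rho/l).$$

*Step 2: the chance of selecting the winner.* Number the scenarios in reverse order of elimination, so that the winner is number 1. Their levels $v_1,\dots,v_N$ are still independent and uniform. If scenario $j\ge2$ is selected, then $v_j<v_1$ and $n(v_j)\ge j$. The second condition says $v_j\le(j-1)^{-3}$. So, given $v_1=v$, the winner is selected with probability
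$$\pi(v)\ge\prod_{l\ge1}\big(1-\min\{v,l^{-3}\}\big)\ge(1-v)\Big(1-\sum_{l\ge2}\min\{v,l^{-3}\}\Big).$$
The sum is at most $1/4$. It is also at most
$$\int_1^\infty\min\{v,x^{-3}\}\,dx=\tfrac32v^{2/3}-v\le\tfrac34\sqrt v,$$
because $\frac32t-t^3\le1/\sqrt2$ for $t\ge0$. Since $\min\{\frac14,\frac34\sqrt v\}\le\sqrt v/(1+\sqrt v)$, we obtain
$$\pi(v)\ge1-\sqrt v.\tag{6}$$
The selected scenario wins with conditional probability $1/n_*$. Hence, for every function $\varphi\ge0$,
$$E[\varphi(v_*)/n_*]=\int_0^1\pi(t)\varphi(t)\,dt.\tag{7}$$

*Step 3: the price and the winner's score.* Condition on the scores and on the history up to selection, and write $g=g_{\sigma_*}(n_*)$. The event that the selected scenario wins contributes $(g-1)/n_*$ to $E[S-1]=0$. By symmetry, a win by any given other survivor contributes $-(g-1)/(n_*(n_*-1))$.

Fix $v\in(0,1]$. Let $T_\pm$ be the set of scores with sign $\pm$ and level at most $v$. Let $b_\pm$ be the fraction of the other $n_*-1$ survivors whose scores lie in $T_\pm$. Then
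$$E[S-1;\,U\in T_\pm]=E\Big[\frac{g-1}{n_*}\big(\mathbf 1\{\sigma_*=\pm1,\ v_*\le v\}-b_\pm\big)\Big].$$
Selection does not depend on the signs, so we can average over them with the levels and eliminations fixed. Under this averaging, $b_\pm$ is independent of $\sigma_*$. Its mean is at most $\frac12\mathbf 1\{v_*\le v\}$, because $v_*$ is the lowest surviving level. The mean of $g-1$ is $(g_++g_--2)/2$, which is nonnegative, as expanding the products shows. Using (7),
$$E[S-1;\,U\in T_+]\ge\frac12\int_0^v\pi(t)\,\frac{g_+-g_-}2\,dt,$$
$$E[1-S;\,U\in T_-]\ge\frac12\int_0^v\pi(t)(1-g_-)\,dt.\tag{8}$$
Here $g_\pm$ is evaluated at $\min\{N,n(t)\}$.

*Step 4: two inequalities.* We claim that for $t\in(0,1)$, with $g_\pm$ evaluated at $n=n(t)$,
$$(1-\sqrt t)\,\frac{g_+-g_-}2\ge t^{-q}-1,\qquad(1-\sqrt t)(1-g_-)\ge1-t^{7q/6}.\tag{9}$$
Put $\ell=\ln(1/t)$ and $H=\max\{1,\ell/3\}$. We have $n\ge2$ and $\ln n\ge\ell/3$. The inequalities $1+\rho/l\ge(1+1/l)^\rho$ and $1-\rho/l\le e^{-\rho/l}$ give $g_+\ge e^{\rho\ell/3}$ and $g_-\le e^{-\rho H}$. Also $g_+\ge1+\rho$ and $g_-\le1-\rho$. Hence
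$$\frac{g_+-g_-}2\ge\max\{\rho,\sinh(\rho\ell/3)\}.$$

For the first inequality in (9), put $x=q\ell$, so that its right side is $e^x-1$. If $\ell\le3$, then $1-\sqrt t\ge\ell/4$ by concavity, and the left side is at least $5x/4$. This is at least $e^x-1$ on $[0,3/7]$, by convexity and $e^{3/7}<43/28$.

If $\ell\ge3$, then $1-\sqrt t\ge3/4$. Using $\tanh(2x/3)\ge\frac23\tanh x$, the left side is at least
$$\tfrac34\sinh\tfrac{5x}3\ \ge\ \tfrac54\cosh\tfrac{2x}3\,\sinh x\ \ge\ \tfrac54\big(1+\tfrac{2x^2}9\big)\sinh x\ \ge\ \big(1+\tfrac x2\big)\sinh x.$$
The last expression is at least $(1+\tanh\frac x2)\sinh x=e^x-1$.

For the second inequality in (9), it suffices to show that
$$\big(\sqrt t+(1-\sqrt t)e^{-5qH}\big)^{1/q}\le t^{7/6}.$$
The left side is a power mean, so it increases with $q$, and we may take $q=1/7$. With $w=t^{1/6}$, the claim becomes
$$\min\{e^{-5/7},w^{10/7}\}\le\frac{w+w^2}{1+w+w^2}.$$
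For $w\ge3/5$ the right side is at least $24/49>0.4897$, while $e^{-5/7}<0.4896$. For $w\le3/5$, the ratio of $w^{10/7}$ to the right side is $w^{3/7}(1+w^2/(1+w))$. This increases with $w$ and is below 0.99 at $w=3/5$. So (9) holds.

*Step 5: conclusion.* Let $N\to\infty$ in (8), and use (6), (9) and Fatou's lemma. On the upper side,
$$\liminf E[S;\,U\in T_+]\ge\tfrac12\int_0^vt^{-q}\,dt\ge E[\zeta(U);\,U\in T_+].$$
On the lower side, since $(1+7q/6)(1-q)\ge1$,
$$\limsup E[S;\,U\in T_-]\le\frac{v^{1+7q/6}}{2(1+7q/6)}\le\frac{(1-q)v^{1+q}}2=E[\zeta(U);\,U\in T_-].$$
The first display gives (ii) for $u\ge1/2$. The second gives it for $u<1/2$, because $ES=E\zeta(U)=1$. ♦

**PROOF OF PROPOSITION 4.**

The first inequality follows from Corollary 1, applied to each stock.

For the second we use the duality theorem of Kellerer (1984). It applies to a continuous $f$ whose absolute value is bounded by a sum of integrable functions of single coordinates. It states that the supremum of $Ef(X)$ over random vectors with given marginals equals the infimum of $\sum Ef_i(X_i)$ over integrable $f_i$ with $\sum f_i\ge f$.

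Given such functions, replace each $f_i$ in turn by the supremum of $f(s)-\sum_{k\ne i}f_k(s_k)$ over the other coordinates. This preserves the constraint, does not increase $f_i$, and makes it convex and Lipschitz. Hence $B_{\mathbf q}(f)$ is the supremum of $Ef(X)$ over vectors in which each $X_i$ has the law of $Z_{q_i}$.

Fix such an $X$, and let $a$ be a measurable subgradient of $f$ at $X$. It is bounded. Using extra randomness to break ties, write $a_i=\alpha_i(U_i)$, where $U_i$ is uniform and $\alpha_i$ is bounded and nondecreasing.

Take as scenarios $N$ independent copies of $(X,a,U)$. Drive stock $i$ as in Lemma 3 with the scores $U_i$, using the same eliminations for all stocks. Given the scenarios, this is a martingale on a finite tree, and its paths are admissible for $7\mathbf q$. Let $(X,a,U)$ now denote the winner, which has the original law. By convexity,
$$V_{7\mathbf q}(f)\ge Ef(S)\ge Ef(X)+\sum_iE[a_i(S_i-X_i)].$$

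Let $\zeta_i$ be the quantile function of $Z_{q_i}$. The rearrangement inequality gives $E[a_iX_i]\le E[\alpha_i(U_i)\zeta_i(U_i)]$. Since $S_i$ and $\zeta_i(U_i)$ both have mean one,
$$E[a_i(S_i-X_i)]\ge\int_{(0,1)}E[S_i-\zeta_i(U_i);\,U_i>u]\,d\alpha_i(u).$$
The measure $d\alpha_i$ is finite and the integrand is at least $-1$. By Lemma 3 and Fatou's lemma, the lower limit of the right side as $N\to\infty$ is nonnegative. Thus $V_{7\mathbf q}(f)\ge Ef(X)$, and we take the supremum over $X$. ♦

**PROOF OF PROPOSITION 5.**

For an interval $J\subset(0,\infty)$ of positive length within the support of $X$, put
$$x_J=E[X\mid X\in J],\qquad y_J=E[1/X\mid X\in J],\qquad\phi_J(s)=\frac s{x_J}+\frac1{sy_J}-2.$$
Then $E[\phi_J(X)\mid X\in J]=0$.

*Step 1: $\phi_J$ is positive near both ends of $J$.* At an endpoint equal to 0 or $\infty$, it tends to $+\infty$. At an endpoint $c\in(0,\infty)$, let $T$ have the law of $|\ln X-\ln c|$ given $X\in J$, and let $\theta=ET$. Then
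$$\phi_J(c)=\frac1{Ee^{T}}+\frac1{Ee^{-T}}-2.$$
A nonnegative variable with a log-concave density is dominated in convex order by the exponential variable with the same mean (Barlow and Proschan (1975), Chapter 4). Hence $1/Ee^{-T}\ge1+\theta$ and $1/Ee^T\ge1-\theta$, the latter trivially if $\theta\ge1$. So
$$\phi_J(c)\ge0.\tag{10}$$
Since $e^{-x}$ is strictly convex, equality would force $T$ to be exponential. The hypothesis excludes this.

*Step 2: the split.* The function $s\mapsto E[\phi_J(X);\,X\in J,\ X\le s]$ is continuous and vanishes at both ends of $J$. By Step 1, it is positive near the left end and negative near the right end. Split $J$ at an interior zero.

Each of the two parts $J'$ then satisfies $E[\phi_J(X)\mid X\in J']=0$. That is, $x_{J'}/x_J+y_{J'}/y_J=2$. So if we define $r$ by $x_{J'}=(1+r)x_J$, then
$$y_{J'}=(1-r)y_J.$$
In particular $|r|<1$.

Start from the support of $X$ and split repeatedly. Let $J_k$ be the interval containing $X$ after $k$ rounds, and put $S_k=x_{J_k}$. This is a martingale on a binary tree, and
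$$\prod_{j\le k}(1-r_j^2)=\frac{x_{J_k}y_{J_k}}A.\tag{11}$$

*Step 3: the intervals shrink to a point.* Suppose that $J=\bigcap J_k$ has positive length. Then $\phi_{J_k}\to\phi_J$ locally uniformly. Infinitely many of the discarded intervals $J_k\setminus J_{k+1}$ lie on one side of $J$. They converge to the endpoint $c$ of $J$ on that side, and $c\in(0,\infty)$. The function $\phi_{J_k}$ has mean zero on $J_k\setminus J_{k+1}$, so it vanishes somewhere there. It follows that $\phi_J(c)=0$, contrary to Step 1.

Hence $S_k\to X$ and $x_{J_k}y_{J_k}\to1$. Now let $k\to\infty$ in (11). ♦

**PROOF OF COROLLARY 2.**

If $A>1/(1-q^2)$, the hedge in Example 1 shows inconsistency in both models.

Suppose $A<\infty$, and let $X^{(k)}$ be $X$ conditioned on $[1/k,k]$ and rescaled to have mean one. Inequality (10) holds for every log-concave density. Moving an endpoint $c$ of $J$ outward changes $\ln(x_Jy_J)$ at the rate $\phi_J(c)$ multiplied by the conditional density at $c$. So $x_Jy_J$ is nondecreasing in $J$, and $E[1/X^{(k)}]\le A$.

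Proposition 5 applies to $X^{(k)}$, whose logarithm is bounded. Every finite stage of its tree satisfies $\prod(1-r_j^2)\ge1/A$, and hence $\sum r_j^2\le\ln A$. These paths are admissible in (i) if $A\le e^{q^2}$, and in (ii) if $A\le1/(1-q^2)$. The law of $X$ is a weak limit of the terminal laws of these finite trees. Therefore (1), which holds by the same argument in the enlarged model, gives consistency. ♦
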